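# Beyond SED: The Limits of Forecasting Network Processes from Axioms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SED algorithm of Ribeiro, Hoang and Singh forecasts a network process from an axiom: each process is statistically equivalent to exactly one other. *How accurate a forecast can this axiom support?* We answer the question, up to constant factors, for tail probabilities of cascade sizes. Suppose an odd number $M\ge3$ of historical processes is observed through $k$ independent cascades each, and equivalence holds at both the observation and the forecast horizon. Then the best worst-case expected error has order $\min\{1,M/(\sqrt k\log M)\}$. A smoothed minimum-cost matching attains it, whereas SED has constant worst-case error for every $M$ and $k$. A larger history thus makes the worst case harder for every forecaster. We also determine the optimal error when equivalence is approximate and when early behavior constrains later behavior.

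**Keywords:** Model-free Forecasting; Minimax Lower Bounds; Hidden Matchings

## 1. INTRODUCTION

A natural way to forecast a new hashtag is to find an old one that behaved like it. Ribeiro, Hoang and Singh [17] turned this practice into an axiom. The process to forecast and the historical processes form equivalent pairs, and nothing is assumed about how any of them evolves. Their algorithm, SED, runs two-sample tests on early observations and uses the outcomes to weight the historical futures. It does not enforce the one-to-one pairing, which its authors regard as unnecessary.

SED is supported by experiments, but it has no error bound. The impossibility theorem of [17] concerns a different task, unbiased extrapolation beyond the horizon of the data. *Within that horizon, how far can SED be improved?*

### Contributions

We determine the minimax error of forecasting a tail probability from $M$ historical processes ($M\ge3$ odd) with $k$ independent cascades each. The new process has at least $k$ early observations. Let $\varepsilon$ bound the distance between paired processes at both horizons. Let $\Lambda\in[1,\infty]$ bound the factor by which early differences between processes can grow. The optimal error has order

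$$\min\left\{1,\ \ \Lambda\Big(\varepsilon+\sqrt{\tfrac{\log M}{k}}\Big),\ \ M\Big(\varepsilon+\frac1{\sqrt k\,\log M}\Big)\right\},$$

with absolute constants. The axiom alone is the case $\varepsilon=0$, $\Lambda=\infty$.

The first two terms give the exact limit of all methods that, like SED, average historical futures with weights computed from early data. The third comes from information that these methods discard. Consider three historical hashtags that look alike in their first week:

- By week eight, 20% of the cascades of #A, and 20% of those of #B, have exceeded ten users.
- For #C the figure is 70%.

SED has no reason to favor #C. Under the axiom, however, #A is paired with #B, so the new hashtag must behave like #C.

With many noisy processes, the pairs can no longer be identified. We show that the *unpaired value* can still be located, through a parity signal that is exponentially small in the local density of processes. A construction from Chebyshev nodes shows that no method does better, including the logarithm.

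### Outline

Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 proves the matching upper and lower bounds. Section 5 gives the limits of SED and treats evenly spread histories. Section 6 reviews related work and Section 7 concludes.

## 2. DEFINITIONS

Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

**DEFINITION 2.1. [System]** *A system consists of a target process $\Psi^{(0)}$ and historical processes $\Psi^{(1)},\dots,\Psi^{(M)}$, with $M\ge3$ odd. The size of a cascade of $\Psi^{(i)}$ after time $\Delta t$ is $X^{(i)}_{\Delta t}$. We observe $k$ cascades of each historical process at times $\Delta t_1<\Delta t_2$, and $k_0\ge k$ cascades of the target at time $\Delta t_1$. All cascades are independent.*

An odd $M$ corresponds to the convention in [17] that the total number of processes is even. Fix an integer $u\ge2$ and put $\theta_i=P[X^{(i)}_{\Delta t_2}>u]$. The goal is to forecast $\theta_0$. For $i\ge1$, let $Y_i$ be the empirical estimate of $\theta_i$. Let $d_1(i,j)$ and $d_2(i,j)$ be the Kolmogorov distances between the size distributions of processes $i$ and $j$ at $\Delta t_1$ and $\Delta t_2$.

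**DEFINITION 2.2. [Pairing]** *A system is $\varepsilon$-paired if $\{0,\dots,M\}$ can be split into pairs $\{i,j\}$ with $d_1(i,j),d_2(i,j)\le\varepsilon$. It is axiomatic if each process has the same law as exactly one other and differs from all the rest at both horizons.*

We read Axiom 4.2 of [17] as giving the same partner at both horizons, which is how SED uses it. Axiomatic systems satisfy that axiom, and systems that satisfy it are $0$-paired.

**DEFINITION 2.3. [Stability]** *For $1\le\Lambda<\infty$, a system is $\Lambda$-stable if $|\theta_i-\theta_j|\le\Lambda d_1(i,j)$ for all $0\le i,j\le M$. Every system is $\infty$-stable.*

**DEFINITION 2.4. [Minimax Error]** *$R=\inf_{\hat\theta}\sup E|\hat\theta-\theta_0|$, where the infimum is over all forecasters and the supremum is over $\varepsilon$-paired, $\Lambda$-stable systems.*

We use three standard tools.

- *McDiarmid's inequality* [14]. If changing the $i$-th of the independent arguments of $f$ changes it by at most $b_i$, then $P[f\le Ef-s]\le\exp(-2s^2/\sum b_i^2)$.
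- *The DKW inequality* [13]. An empirical distribution function from $k$ samples satisfies $P[\|\hat F-F\|_\infty>s]\le2e^{-2ks^2}$.
- *Le Cam's bound* [18]. Suppose two priors fix values of $\theta_0$ that are $\ell$ apart, and their data laws are at total variation distance $\mathrm{TV}$. Then every forecaster has worst-case error at least $\ell(1-\mathrm{TV})/2$. Moreover, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

## 3. ALGORITHM

The algorithm has no tuning parameters and does not need to know $\varepsilon$.

**Algorithm 1** The Parity Forecaster

**Input:** $Y_1,\dots,Y_M$ and $k$.
**Output:** A forecast of $\theta_0$.

1. $Z_i\Leftarrow\sqrt k\,Y_i$ for $i=1,\dots,M$
2. $S(x)\Leftarrow\prod_{i=1}^M\tanh(x-Z_i)$
3. $\Phi(t)\Leftarrow\int_0^tS(x)\,dx$
4. $\hat t\Leftarrow$ the smallest minimizer of $\Phi$ among $Z_1,\dots,Z_M$
5. **return** $\hat t/\sqrt k$

Since $M$ is odd, $\Phi(t)\to\infty$ as $|t|\to\infty$. Its only critical points are the $Z_i$, so $\hat t$ minimizes $\Phi$ over the whole line.

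If $\tanh$ were replaced by the sign function, $S(x)$ would record the parity of the number of points to the right of $x$. Up to an additive constant, $\Phi(t)$ would then be the length of the shortest perfect matching of $Z_1,\dots,Z_M,t$. Algorithm 1 is therefore a smoothed way to enforce the pairing. It never looks at the target's data.

## 4. THEORY

Write

$$r_{\rm early}=\Lambda\Big(\varepsilon+\sqrt{\tfrac{\log M}{k}}\Big),\qquad r_{\rm pair}=M\Big(\varepsilon+\frac1{\sqrt k\log M}\Big).$$

**THEOREM 4.1.** *For all odd $M\ge3$, $k_0\ge k\ge1$, $\varepsilon\ge0$ and $\Lambda\in[1,\infty]$,*

$$R\asymp\min\{1,r_{\rm early},r_{\rm pair}\}.$$

*The lower bound holds even if the forecaster is given the full historical sample paths and the exact law of $X^{(0)}_{\Delta t_1}$. For $\varepsilon=0$, it holds over the axiomatic $\Lambda$-stable systems.*

**Roadmap:** Section 4.1 proves the upper bounds. Section 4.2 builds systems that no forecaster can tell apart and completes the proof. Section 4.3 discusses the consequences.

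### 4.1 Forecasting from the Pairing

The term $r_{\rm early}$ is attained by a nearest-neighbor rule, through a routine argument.

**LEMMA 4.1.** *Let $\hat\imath$ be the historical process whose empirical distribution at $\Delta t_1$ is closest to the target's in Kolmogorov distance. On $\varepsilon$-paired, $\Lambda$-stable systems, $E|Y_{\hat\imath}-\theta_0|\le Cr_{\rm early}$.*

PROOF. Let $\xi$ be the largest uniform error of the $2M+1$ empirical distribution functions. DKW and a union bound give $E\xi\le C\sqrt{(\log M)/k}$. Comparing $\hat\imath$ with the target's partner gives $d_1(\hat\imath,0)\le\varepsilon+4\xi$. The error is thus at most $\Lambda(\varepsilon+4\xi)+\xi$. $\square$

**THEOREM 4.2.** *On every $\varepsilon$-paired system, Algorithm 1 has expected error at most $Cr_{\rm pair}$.*

**Intuition:** When $\varepsilon=0$, each historical pair contributes a square to $ES(x)$. The sign of $ES(x)$ then tells us on which side of $x$ the unpaired process lies. Over an interval of length $KM/\log M$, the average magnitude of this signal is at least $M^{-O(1/K)}$. For a large constant $K$, its integral beats the noise, which has order $\sqrt M$.

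Put $\mu_i=\sqrt k\,\theta_i$, $h_i(x)=E\tanh(x-Z_i)$ and $m=ES=\prod_ih_i$. Each $h_i$ increases strictly from $-1$ to $1$. Let $\nu_i$ be its zero.

**LEMMA 4.2.** *For an absolute constant $A\ge1$ and all $i,j\ge1$,*

$$|\nu_i-\mu_i|\le2,\qquad\int_{\mathbb R}\log\frac1{|h_i|}\le A,\qquad|\nu_i-\nu_j|\le A|\mu_i-\mu_j|.$$

PROOF. Since $\operatorname{Var}Z_i\le1/4$, we have $P[|Z_i-\mu_i|\le1]\ge3/4$. Hence $h_i(\mu_i+2)\ge\frac34\tanh1-\frac14>0$, and similarly $h_i(\mu_i-2)<0$. This proves the first claim.

On $|x-\mu_i|\le3$ we have $h_i'(x)\ge\kappa:=\frac34\operatorname{sech}^24$. By monotonicity,

$$|h_i(x)|\ge\kappa\min\{1,|x-\nu_i|\}\quad\text{for all }x.\tag{1}$$

We also use the identity

$$\int_{\mathbb R}|\tanh(x-z)-\tanh(x-z')|\,dx=2|z-z'|.\tag{2}$$

It gives

$$\int(1-|h_i|)\le\int|\operatorname{sign}(x-\mu_i)-h_i(x)|\,dx\le2\log2+2E|Z_i-\mu_i|\le3.$$

By (1), $\log(1/|h_i|)\le(1-|h_i|)/\kappa$ when $|x-\nu_i|\ge1$. Also by (1), the remaining interval contributes at most $2+2\log(1/\kappa)$. This proves the second claim.

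The monotone coupling of two binomials has $E|Z_i-Z_j|=|\mu_i-\mu_j|$. Therefore $|h_i(\nu_j)|=|h_i(\nu_j)-h_j(\nu_j)|\le|\mu_i-\mu_j|$. If $|\mu_i-\mu_j|<\kappa$, the third claim follows from (1). Otherwise it follows from $|\nu_i-\nu_j|\le|\mu_i-\mu_j|+4$. $\square$

When $\varepsilon>0$, $m$ can have the wrong sign between the zeros of two partners. The next lemma shows that these gaps carry little mass. It adapts M. Riesz's interpolation formula (see [1]) to a strip.

**LEMMA 4.3.** *Let $f$ be analytic on a neighborhood of the strip $|\operatorname{Im}z|\le\pi/4$, with $|f|\le1$ on the strip. For every bounded real interval $J$ and $B\ge1$,*

$$\int_J|f'|\le B\int_J|f|+2\sqrt{B|J|}+4e^{-\pi B/4}|J|.$$

PROOF. Integrate $f(x+z)/(z^2\cos Bz)$ around the rectangle $|\operatorname{Re}z|\le n\pi/B$, $|\operatorname{Im}z|\le\pi/4$, and let the integer $n$ tend to infinity. The vertical sides vanish in the limit. On the horizontal sides, $|\cos Bz|\ge\sinh(\pi B/4)$.

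The residue at $0$ is $f'(x)$. The residue at $z_j=(j+\frac12)\pi/B$ is $\pm Bw_jf(x+z_j)$, where $w_j=\pi^{-2}(j+\frac12)^{-2}$ and $\sum_{j\in\mathbb Z}w_j=1$. Thus

$$|f'(x)|\le B\sum_jw_j|f(x+z_j)|+\frac4{\pi\sinh(\pi B/4)}.$$

The last term is at most $4e^{-\pi B/4}$. Since $|f|\le1$,

$$\int_J|f(x+z_j)|\,dx\le\int_J|f|+\min\{|z_j|,|J|\}\le\int_J|f|+\sqrt{|z_j||J|}.$$

Finally, $B\sum_jw_j\sqrt{|z_j|}=\sqrt B\sum_j(\pi|j+\frac12|)^{-3/2}\le2\sqrt B$. $\square$

The lemma applies to $m$, because

$$|\tanh(x+\mathrm iy)|^2=\frac{\cosh2x-\cos2y}{\cosh2x+\cos2y}\le1\quad\text{for }|y|\le\pi/4.$$

Let $\nu$ be the zero $\nu_i$ of the target's partner. Put $T=C_1\sqrt k\,r_{\rm pair}$, where $C_1$ is a sufficiently large absolute constant.

**LEMMA 4.4.** *If $|t-\nu|\ge T$, then $E[\Phi(t)-\Phi(\nu)]\ge\frac14M^{-1/8}|t-\nu|$.*

PROOF. Let $J$ be the interval between $\nu$ and $t$, and let $U=\{x\in J:(x-\nu)m(x)<0\}$. The expectation equals

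$$\Gamma=\int_J|m|-2\int_U|m|.$$

Jensen's inequality and Lemma 4.2 give

$$\int_J|m|\ge|J|\exp\Big(\frac1{|J|}\sum_i\int_J\log|h_i|\Big)\ge|J|e^{-AM/|J|}.\tag{3}$$

Every point of $U$ lies strictly between the zeros $\nu_i,\nu_j$ of some historical pair. These zeros are at most $\eta=A\varepsilon\sqrt k$ apart. So $|U|\le M\eta/2$, and every component of $U$ has length at most $\eta$. Since $m$ vanishes at the end of each component that is nearer to $\nu$,

$$\int_U|m|\le\eta\int_J|m'|.\tag{4}$$

Set $B=\min\{1/(4\eta),\log M\}$, with $1/0=\infty$. Fix an absolute $B_0\ge1$ such that $\sqrt b\,e^{-b/2}+2e^{-\pi b/4}\le\frac14e^{-b/8}$ for all $b\ge B_0$. Taking $C_1\ge32A^2B_0$ ensures $|J|\ge8AB_0M/B$.

If $B<B_0$, then $|J|\ge\max\{2AM,4M\eta\}$. By (3), $\Gamma\ge e^{-1/2}|J|-M\eta\ge|J|/4$.

If $B\ge B_0$, then (4) and Lemma 4.3 give

$$\Gamma\ge\tfrac12\int_J|m|-\sqrt{|J|}-2e^{-\pi B/4}|J|.$$

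By (3), the first term is at least $\frac12e^{-B/8}|J|$. Since $|J|\ge M/B\ge e^B/B$, we also have $\sqrt{|J|}\le\sqrt B\,e^{-B/2}|J|$. Therefore $\Gamma\ge\frac14e^{-B/8}|J|\ge\frac14M^{-1/8}|J|$. $\square$

PROOF OF THEOREM 4.2. Suppose $\lceil|\hat t-\nu|\rceil=j\ge T$. Since $\Phi(\hat t)\le\Phi(\nu)$ and $|S|\le1$,

$$\Phi(t)-\Phi(\nu)\le1\quad\text{for }t=\nu+j\text{ or }t=\nu-j.\tag{5}$$

By Lemma 4.4, the mean of this difference is at least $jM^{-1/8}/4\ge2$. So (5) requires a deviation of at least $jM^{-1/8}/8$.

By (2), changing one of the $Mk$ historical cascades changes the difference by at most $2/\sqrt k$. McDiarmid's inequality now gives, for $s\ge T$,

$$P[|\hat t-\nu|\ge s]\le2\sum_{j\ge s}e^{-j^2/(128M^{5/4})}\le CM^{5/8}e^{-s^2/(128M^{5/4})}.\tag{6}$$

Hence $E|\hat t-\nu|\le T+CM^{5/8}\sqrt{\log M}\le CT$. The forecast error is at most $(|\hat t-\nu|+2)/\sqrt k+\varepsilon$. $\square$

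**Whole distributions:** Suppose cascade sizes are at most $W\le e^{\sqrt M}$, and run Algorithm 1 at every threshold. A union bound in (6) replaces $\sqrt{\log M}$ by $\sqrt{\log(MW)}\le CM^{1/4}$. The expected *largest* error over all thresholds is then still $O(r_{\rm pair})$.

### 4.2 Forecast Accuracy Bounds

**Construction:** Define a process $\Psi(a,\theta)$ by two independent bits per seed. With probability $a$, the seed infects one neighbor before $\Delta t_1$. With probability $\theta$, it infects $u$ other neighbors between $\Delta t_1$ and $\Delta t_2$. Infection times are fixed and distinct.

The final size exceeds $u$ with probability $\theta$, and it determines both bits. Two such processes have $d_1=|a-a'|$ and $d_2\le|a-a'|+|\theta-\theta'|$. If $a\ne a'$, they differ at both horizons. The *record* of a historical process is its list of $2k$ bits, which determines its sample paths.

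Given $0<\delta\le\ell\le1/4$, identify each point $\tau\in[0,1]$ with the process that has

$$a(\tau)=\tfrac14+\delta(1+\tau),\qquad\theta(\tau)=\tfrac14+\ell\tau.$$

Both parameters lie in $[1/4,3/4]$. For two multisets of processes, TV denotes the total variation distance between the laws of their *unordered* collections of records. It is subadditive under unions of multisets.

We first move an unpaired process a short distance, almost invisibly.

**LEMMA 4.5.** *Let $L$ be odd, $[\tau_0-s,\tau_0+s]\subseteq[0,1]$, and $\ell s\le1/(1000\sqrt k)$. The multisets*

$$\mathcal B^+=\Big\{\tau_0+s\cos\frac{2\pi j}L\Big\}_{j=0}^{L-1},\qquad\mathcal B^-=\Big\{\tau_0+s\cos\frac{(2j+1)\pi}L\Big\}_{j=0}^{L-1}$$

*satisfy $\mathrm{TV}(\mathcal B^+,\mathcal B^-)\le5\cdot100^{-L}$.*

PROOF. The probability $Q_\tau(\omega)$ of a record $\omega$ is a polynomial in $\tau$, so it extends to complex $\tau$.

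Suppose $|\tau-\tau_0|\le125s$. Each of $a(\tau)$ and $\theta(\tau)$ then has the form $p=x+\mathrm iy$, with $x\in[1/8,7/8]$ and $y^2\le1/(64k)$. Thus

$$|p|+|1-p|\le1+\frac{y^2}{2x(1-x)}\le1+\frac1{14k}.$$

Multiplying over the $2k$ bits gives $\sum_\omega|Q_\tau(\omega)|\le e^{1/7}$.

Let $\mathcal A$ be any permutation-invariant set of $L$-tuples of records. With $\zeta=e^{2\pi\mathrm i/L}$, define

$$v_j(w)=\tau_0+\frac s2\big(w\zeta^j+w^{-1}\zeta^{-j}\big),\qquad H(w)=\sum_{(\omega_j)\in\mathcal A}\ \prod_{j=0}^{L-1}Q_{v_j(w)}(\omega_j).$$

The probabilities of $\mathcal A$ under $\mathcal B^+$ and $\mathcal B^-$ are $H(1)$ and $H(e^{\pi\mathrm i/L})$.

Replacing $w$ by $\zeta w$ permutes the $v_j$, so it leaves $H$ unchanged. The Laurent polynomial $H$ therefore has the form $\sum_nb_nw^{nL}$. On the circles $|w|=125^{\pm1}$ we have $|H|\le e^{L/7}$. Cauchy's estimate gives $|b_n|\le e^{L/7}125^{-|n|L}$, and so

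$$|H(1)-H(e^{\pi\mathrm i/L})|\le2\sum_{n\text{ odd}}|b_n|\le\frac{4e^{L/7}125^{-L}}{1-125^{-2}}\le5\cdot100^{-L}.\qquad\square$$

The cost is exponentially small, so we can afford exponentially many moves.

**LEMMA 4.6.** *Let $L$ be odd, let $G$ be an integer with $1\le G\le100^{L-1}$, and let $\ell\le G/(500\sqrt k)$. There are multisets $\mathcal C_0,\mathcal C_1$ of $G(L+1)-1$ points in $[0,1]$ with $\mathrm{TV}(\mathcal C_0,\mathcal C_1)\le1/20$. In $\mathcal C_b$, the point $b$ occurs once and every other point that occurs does so exactly twice.*

PROOF. Since $L$ is odd, $\mathcal B^+$ consists of the right endpoint of its interval and of interior points of multiplicity two. The same holds for $\mathcal B^-$ with the left endpoint.

Cut $[0,1]$ into $G$ equal intervals and place one point at each of the $G-1$ cuts. For $\mathcal C_0$, add $\mathcal B^-$ in every interval. For $\mathcal C_1$, add $\mathcal B^+$ instead. Each cut is now occupied twice, and only the point $b$ is unpaired. Lemma 4.5 with $s=1/(2G)$ gives $\mathrm{TV}\le5G\cdot100^{-L}\le1/20$. $\square$

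PROOF OF THEOREM 4.1. The upper bound follows from Lemma 4.1 and Theorem 4.2.

For the lower bound we may take $\Lambda$ finite, replacing $\infty$ by a value with $r_{\rm early}\ge1$. Set

$$c_0=\tfrac1{16000},\qquad\ell=c_0\min\{1,r_{\rm early},r_{\rm pair}\},\qquad\delta=\ell/\Lambda.$$

We build two worlds, $b=0$ and $b=1$, with targets $\Psi(\frac14,\frac14+b\ell)$. The two targets have the same law at $\Delta t_1$.

*Step 1: the chains.* We find multisets $\mathcal C_0,\mathcal C_1$ of the same odd size $n\le(M+3)/2$, with $\mathrm{TV}\le1/20$. The multiset $\mathcal C_b$ will consist of the point $b$ and of pairs of processes within distance $\varepsilon$.

Suppose first that $\varepsilon<1/(\sqrt k\log M)$. Take $G=\max\{1,\lfloor M/(8\log M)\rfloor\}$, and let $L$ be the least odd integer with $100^{L-1}\ge G$. Then $G\ge M/(16\log M)$, so

$$\ell\le\frac{2c_0M}{\sqrt k\log M}\le\frac G{500\sqrt k},$$

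and Lemma 4.6 applies. If $G=1$, then $n=1$. Otherwise $L+1\le4+\log_{100}M\le4\log M$ gives $n\le M/2$.

Suppose instead that $\varepsilon\ge1/(\sqrt k\log M)$. Let $n$ be the largest odd integer at most $(M+3)/2$, and take $\mathcal C_0=\mathcal C_1=\{j/(n-1)\}_{j=0}^{n-1}$. Consecutive processes are within $2\ell/(n-1)\le6\ell/M\le\varepsilon$ at both horizons. After removing either endpoint, pair the rest consecutively.

*Step 2: the decoys.* The other $M-n$ historical processes form identical pairs, divided as evenly as possible between $\tau=0$ and $\tau=1$. They are the same in both worlds. In world $b$, the decoys at $b$ and the unpaired chain process form a group of $N$ identical processes, where

$$N\ge\max\{1,(M-n)/2\}\ge M/7.$$

*Step 3: the target's partner.* The unpaired chain process has the same $\theta$ as the target, and its $a$ differs by at most $2\delta$. If $\varepsilon\ge\sqrt{(\log M)/k}$, then $2\delta\le\varepsilon$, so it is already a valid partner.

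Otherwise $\delta\le2c_0\sqrt{(\log M)/k}$, and we replace it by an exact copy of the target. Let $P$ and $Q$ be the record laws before and after the replacement. With $\gamma=88c_0^2$,

$$\chi^2(Q\|P)\le(1+22\delta^2)^k-1\le M^\gamma-1\le\gamma M.\tag{7}$$

Placing $Q$ at a uniformly random position among $N$ records gives a likelihood ratio that averages $N$ independent copies of $dQ/dP$. Its $\chi^2$ divergence from $P^{\otimes N}$ is therefore $\chi^2(Q\|P)/N\le7\gamma$. The replacement costs less than $1/100$ in TV in each world.

*Step 4: conclusion.* Both worlds are $\varepsilon$-paired. They are also $\Lambda$-stable. Two processes on the segment have $|\theta-\theta'|=\Lambda|a-a'|$. The target, or its copy, differs from any process on the segment by at least $\delta$ in $a$ and by at most $\ell=\Lambda\delta$ in $\theta$.

If $\varepsilon=0$, move the decoy pairs slightly along the segment, to distinct points outside both chains. The worlds become axiomatic, and TV changes by an arbitrarily small amount.

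Finally, assign the historical indices uniformly at random. The two data laws are then within $1/10$ in total variation, and Le Cam's bound gives $R\ge\ell/3$. $\square$

### 4.3 A Big Data Paradox Within the Horizon

Under the axiom alone, Theorem 4.1 reads

$$R\asymp\min\Big\{1,\frac M{\sqrt k\log M}\Big\}.$$

The error can tend to zero uniformly if and only if $k/(M/\log M)^2\to\infty$. Collecting more historical processes therefore requires almost quadratically more cascades from each of them. The axiom promises only one relevant process, and the others help to hide it.

The paradox of [17] concerns unbiased forecasts beyond the historical horizon. This one holds inside the horizon, and for every forecaster.

**Violating the axiom:** The rate is unchanged as long as $\varepsilon=O(1/(\sqrt k\log M))$. Without stability, the error is constant once $\varepsilon\ge1/M$.

**Role of stability:** For $\varepsilon=0$, we have $r_{\rm pair}<r_{\rm early}$ exactly when $\Lambda>M/(\log M)^{3/2}$. Below this point, the nearest-neighbor rule is already optimal up to constants.

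## 5. RESULTS

We now apply the theory to two scenarios. Both results are analytical.

### 5.1 Scenario 1: Weights Computed from Early Data

Call a forecaster *early-weighted* if it returns $\sum_iW_iY_i$, where the probability vector $W$ depends only on the observations at $\Delta t_1$ and on independent randomness.

SED's mixture forecast has this form, for any two-sample test, any number of Sinkhorn iterations, and any amplifier $\alpha$ tuned at $\Delta t_1$. Its bootstrap output has the mixture forecast as its conditional mean. By Jensen's inequality, the lower bound below also applies to that output.

**THEOREM 5.1.** *Over $\varepsilon$-paired, $\Lambda$-stable systems, the minimax error of early-weighted forecasters is $\asymp\min\{1,r_{\rm early}\}$. Over axiomatic systems it is at least an absolute constant, even for $M=3$ and arbitrarily large $k$.*

PROOF. Lemma 4.1 gives the upper bound. For the lower bound, take $\Lambda$ finite as before, and set $\ell=c_0\min\{1,r_{\rm early}\}$ and $\delta=\ell/\Lambda$.

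The target is $\Psi(\frac14,\frac14)$. Its partner has a random index $I$ and $\theta_I=\frac14$. All other historical processes have $\theta_i=\frac14+\ell$. Given $I$, the late bits are independent of $W$, so the bias averaged over $I$ is $\ell(1-EW_I)$. It suffices to choose the early parameters so that $EW_I\le1/2$.

If $\varepsilon\ge\sqrt{(\log M)/k}$, take $a_i=\frac14+\delta\min\{i,4\}$, and let $I$ be uniform on $\{1,2,3\}$. The system is $\Lambda$-stable, and it is $\varepsilon$-paired because $3\delta\le\varepsilon$. The early data are independent of $I$, so $EW_I\le1/3$.

Otherwise, let $I$ be uniform on $\{1,\dots,M\}$, with $a_I=\frac14$ and $a_i=\frac14+\delta$ for $i\ne I$. This system is $0$-paired and $\Lambda$-stable. Let $E'$ denote expectation when every historical $a_i$ equals $\frac14+\delta$. Let $V_i$ be the likelihood ratio of the early bits of process $i$, for $a_i=\frac14$ against $a_i=\frac14+\delta$. As in (7), $E'(V_i-1)^2\le\gamma M$. Hence

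$$EW_I=\frac1ME'\sum_iV_iW_i\le\frac1M\Big(1+E'\Big[\sum_i(V_i-1)^2\Big]^{1/2}\Big)\le\frac1M+\sqrt\gamma<\frac12.$$

To make this system axiomatic, increase $a$ in the other pairs by distinct, sufficiently small amounts. $\square$

For fixed $M$, Algorithm 1 thus reduces the worst-case error over axiomatic systems from a constant to $O(k^{-1/2})$.

### 5.2 Scenario 2: Evenly Spread Processes

The paradox does not depend on the processes being bunched together. Put $\rho=M/\sqrt k$ and $D=10(1+\rho)$. Call a system *evenly spread* if every closed interval of length $k^{-1/2}$ contains at most $D$ of $\theta_1,\dots,\theta_M$.

**THEOREM 5.2.** *The minimax error $R_{\rm spread}$ over evenly spread axiomatic systems satisfies*

$$c\min\{1,e^{c\rho}/\sqrt k\}\le R_{\rm spread}\le\min\{1,Ce^{C\rho}/\sqrt k\}.$$

*Algorithm 1 attains the upper bound.*

PROOF. *Upper bound.* Fix an integer $j\ge j_0=e^{C_2D}$, with $C_2$ a large absolute constant. Let $t=\nu\pm j$, and let $J$ be the interval between $\nu$ and $t$. Put $q_i=|\mu_i-\nu|$. Call $i$ *near* if $q_i\le4j$, and *far* otherwise. There are at most $8Dj$ near indices. They include the target's partner, and no historical pair is split between near and far.

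Let $\mathcal E$ be the event that $|Z_i-\mu_i|\le q_i/4$ for every far $i$. By DKW and even spread,

$$P[\mathcal E^c]\le\sum_{\rm far}2e^{-q_i^2/8}\le CDe^{-j}.$$

On $\mathcal E$, for $x\in J$, the two factors of each far pair have the same sign, and $|x-Z_i|\ge q_i/2$. The product of the far factors is therefore at least $1-\sum_{\rm far}2e^{-q_i}\ge1/2$.

Condition on far data in $\mathcal E$. The mean of the product of the near factors has the sign of $x-\nu$, or vanishes. Applying (3) to the near indices shows that the conditional mean of $\Phi(t)-\Phi(\nu)$ is at least $\frac j2e^{-8AD}\ge2$. McDiarmid's inequality over the near cascades then gives

$$P[\Phi(t)-\Phi(\nu)\le1]\le p_j:=CDe^{-j}+\exp\Big(-\frac{je^{-16AD}}{256D}\Big).$$

As in (5), $E|\hat t-\nu|\le j_0+2\sum_{j\ge j_0}jp_j\le e^{CD}$. The forecast error is at most $(|\hat t-\nu|+2)/\sqrt k$, and at most $1$.

*Lower bound.* Let $L$ be the largest odd integer at most $\max\{1,\rho/250\}$. Take

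$$G=\min\{100^{L-1},\lfloor125\sqrt k\rfloor\},\qquad\ell=\frac G{500\sqrt k}\le\frac14,$$

and use the chains of Lemma 4.6.

If $L=1$, each chain has one point. Otherwise $L+1\le\rho/125$, so each has at most $M$ points. A $\theta$-interval of length $k^{-1/2}$ meets at most $502$ of the $G$ blocks, so it contains at most $5\rho+1$ chain points.

Complete the history with pairs $\Psi(\theta,\theta)$, with $\theta$ equally spaced across $(3/4,1]$. These add at most $4\rho+2$ points to such an interval. Both worlds are therefore evenly spread.

In world $b$, replace the unpaired chain process by a copy of the target $\Psi(\frac14,\frac14+b\ell)$. The systems are now axiomatic, and the cost in TV tends to zero with $\delta$. With random indices, Le Cam's bound gives error at least $\ell/3$. The claim follows from $L-1\ge\rho/250-3$. $\square$

For evenly spread systems, the optimal error thus grows exponentially in $M/\sqrt k$. It becomes constant when $M$ reaches order $\sqrt k\log k$.

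## 6. RELATED WORK

Forecasting from similar histories goes back at least to Lorenz [12]. Chen, Nikolov and Shah [2] give guarantees for nearest-neighbor and weighted-vote classification of time series, including Twitter trends. Their bounds need a gap between classes that is logarithmic in the size of the history. Lemma 4.1 is a bound of the same kind. The pairing axiom, SED and the link to matchings are due to [17]. We know of no earlier minimax analysis under that axiom. Work on extrapolation past the observed horizon, such as [15], addresses the task behind the other paradox of [17].

Recovering a hidden matching from noisy points has been studied under separation conditions [3] and for random points [10]. Fan, Wee and Yang [4] study the posterior of a bipartite matching on the line through a notion of flow, which is a relative of our parity. Here the values are adversarial and need not be separated, and we estimate only the unpaired one.

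Under exact pairing, that value is the alternating sum of the sorted $\theta_i$. Substituting the sorted $Y_i$ gives error $O(M/\sqrt k)$. More generally, the alternating sum is $M$-Lipschitz in the Wasserstein distance between populations. Vinayak et al. [19] estimate a population of binomial parameters at Wasserstein rate $1/\sqrt{k\log M}$, for $k$ between $\log M$ and a small power of $M$. Even if that rate held in our range, this route would lose a factor $\sqrt{\log M}$ against Theorem 4.2.

Closest to our lower bound are the moment-matching constructions of Kong and Valiant [9] and Jin et al. [8]. The latter use spectra of cycles, and our blocks $\mathcal B^\pm$ are, after rescaling, the two halves of the spectrum of a $2L$-cycle. Complex-analytic estimates were used for statistical lower bounds in [16]. The $\chi^2$ computation in Step 3 is the standard one for sparse signals [7].

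The pairing forces us to sample each process exactly once, so the usual comparison of i.i.d. mixtures does not apply. Han and Niles-Weed [5] and Liang and Han [11] compare such permutation mixtures with their i.i.d. counterparts. Chaining requires something different: a bound between two permutation mixtures that is exponentially small in their size. Lemma 4.5 supplies it. The estimate (3) uses the classical integral form of Jensen's inequality [6].

## 7. CONCLUSIONS

For tail probabilities estimated from independent cascades, we determined the worst-case accuracy of axiomatic forecasting up to absolute constants, including under approximate equivalence. Under the axiom alone, SED has constant worst-case error. Enforcing the pairing reduces the error to order $\min\{1,M/(\sqrt k\log M)\}$, and no method improves on this order. The leading constant remains open. These worst-case bounds are compatible with SED's empirical success. They show that any better guarantee for large histories needs a further assumption, such as stability.
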